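\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathcal{K}}
\newcommand{\dd}{{\rm d}}
\allowdisplaybreaks

\begin{document}
\title{\bf On prediction by misspecified fractional posteriors:\\ the critical power is one third}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Raising the likelihood to a power $\alpha<1$ is a standard way to protect Bayesian methods against misspecification. We determine how small $\alpha$ must be for prediction. For models with bounded likelihood ratios and priors with sufficiently light tails, the answer is a universal constant. If $\alpha\le 1/3$, the predictive density of the fractional posterior satisfies a Kullback--Leibler oracle inequality with leading constant one and a remainder of order $1/n$, for every distribution of the i.i.d.\ data. No convexity, Bernstein or central condition is needed. If $\alpha>1/3$, the predictive density can be inconsistent, even for priors that are summable to any prescribed positive power, and its worst-case excess risk can be at least of order $n^{-1/2}$ in a model with two elements. The range of powers previously known to give such an inequality shrinks to zero as the likelihood ratio bound grows. As an application, we obtain a sharp sparsity oracle inequality for misspecified high-dimensional logistic regression with random design.
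\end{abstract}

\section{Introduction}

A statistical model is rarely believed to be exact. In high-dimensional classification, for example, sparse logistic regression is used in the hope that some sparse coefficient vector predicts well. The natural requirement is then a \emph{sharp} oracle inequality: the risk of the procedure should exceed that of the best element of the model by a remainder of order (complexity)$/n$. The leading constant matters. If it is larger than one and the approximation error is positive, the inequality does not even give consistency.

Fractional posteriors, in which the likelihood is raised to a power $\alpha$, are widely recommended for this situation \cite{BPY,AR,GvO}; see \cite{Jewson} for a recent review. For sparse logistic regression, Mai \cite[Theorem 3.4]{Mai}, building on \cite{AR}, bounds the R\'enyi risk of the fractional posterior by a multiple of the Kullback--Leibler approximation error plus a sparsity term, and points out that this inequality is not sharp. This leaves a basic question: \emph{for which powers does a fractional posterior predict as well as the best element of a wrong model?}

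Three kinds of answers are available. First, the posterior concentrates at a fast rate when $\alpha$ is below the constant in the central condition \cite{GM,dH}. That constant depends on the unknown distribution, and it can be zero in a non-convex model. When the posterior does concentrate, the power has little effect on predictions \cite{MFFK}. Second, a sharp inequality always holds for the progressive mixture, which averages the $n+1$ predictive densities computed from the initial segments of the sample \cite{Barron,Catoni,JRT,DT}. This is a different estimator, and its guarantee does not carry over to the posterior given all the data. The third answer is the closest to this paper. Catoni \cite[Chapter 4]{Catoni} proved a sharp inequality for the predictive density of a single fractional posterior, and gave a counterexample for the ordinary posterior. If the log-likelihood ratios are bounded by $B$, his condition requires $\alpha$ to be at most of order $(\log B)/B$. For exponential weights under the squared loss, see the lower bounds of \cite{LM} and the positive result of \cite{HRW}, whose admissible learning rate also decreases with the range of the loss.

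We show that the critical power does not tend to zero as $B$ grows, and we identify it.
\begin{itemize}
\item For $\alpha\le1/3$, a sharp oracle inequality with a fast remainder holds for every $B$ and every data distribution, provided that the prior has light enough tails (Theorem \ref{thm_main}). The proviso is void for finite models.
\item For every $\alpha>1/3$, there is a value of $B$ for which the predictive density can be inconsistent, whatever tail exponent is imposed on the prior (Theorem \ref{thm_incons}).
\item With only two densities, the rate can drop to $n^{-1/2}$ as soon as $\alpha>1/3$. For $\alpha>1/2$, which includes ordinary Bayesian averaging, this happens for \emph{every} pair of densities (Theorem \ref{thm_two}).
\item In sparse logistic regression, every $\alpha\le 1/3$ gives a sharp inequality with remainder of order $\|\theta\|_0\log(nd)/n$ under a spike and slab prior (Theorem \ref{thm_sparse}).
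\end{itemize}

Our starting point is Catoni's interpolation in the weight given to the test observation. The new step compares the effect of counting an observation a second time with the effect of counting it for the first time, and shows that the two are nearly equal. To do so, we simulate all one-observation updates from a single short list of posterior draws, using the Poisson representation of \cite{LE}. We then use the fact that this list carries little information about any one observation, as in \cite{BZV}. Second-order expansions such as those of \cite{Watanabe} suggest the threshold $1/2$. They do not apply when one observation can change the posterior substantially, and the threshold that holds for all models is $1/3$.

Section \ref{sc_model} describes the setting and the priors. Section \ref{sc_main} contains the general results, and Section \ref{sc_logistic} the application to logistic regression. Section \ref{sc_disc} discusses limitations. All proofs are in Appendix \ref{sc_proofs}.

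\section{Model and method}
\label{sc_model}

\subsection{Notations and definitions}

Let $Z_1,Z_2,\ldots$ be i.i.d.\ with an arbitrary law $P_0$. The model is a jointly measurable family $\{p_\theta,\theta\in\Theta\}$ of densities, or of conditional densities $p_\theta(y|x)$ when $z=(x,y)$. All spaces are standard Borel. Our assumption on the model does not involve $P_0$.

\begin{asm}
\label{asm_B}
There are $B>0$ and a positive measurable function $\bar p$ such that $e^{-B}\bar p(z)\le p_\theta(z)\le \bar p(z)$ for all $\theta$ and $z$.
\end{asm}

Given a prior $\pi$ and $\alpha\in(0,1]$, the fractional posterior and its predictive density are
$$
\pi_{n,\alpha}(\dd\theta)\propto\prod_{i=1}^n p_\theta(Z_i)^\alpha\,\pi(\dd\theta),
\qquad
\hat p_{n,\alpha}(z)=\int p_\theta(z)\,\pi_{n,\alpha}(\dd\theta).
$$
The loss and the risk are
$$
\ell(\theta,z)=\log\frac{\bar p(z)}{p_\theta(z)}\in[0,B],
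\qquad
R(p)=\int\log\frac{\bar p}{p}\,\dd P_0,
\qquad
R(\theta)=R(p_\theta).
$$
We write $\KL$ for the Kullback--Leibler divergence. When the divergence from $P_0$ to the model is finite, $R(p)$ differs from $\KL(P_0,P)$ by a constant that does not depend on the density $p$ of $P$. All our oracle inequalities can then be read with $\KL(P_0,\cdot)$ on both sides. The usual oracle quantity is
$$
\mathcal O_n=\inf_{\rho}\Big\{\int R(\theta)\,\rho(\dd\theta)+\frac{\KL(\rho,\pi)}{\alpha n}\Big\},
$$
where $\rho$ ranges over the probability measures on $\Theta$.

\subsection{Prior specification}

\begin{dfn}
\label{dfn_light}
Let $\beta\in[0,1]$ and $D\ge0$. The prior is $(\beta,D)$-light at sample size $n$ if there is a non-random probability measure $\mu$ such that, for all samples,
$$
\KL(\pi_{m,\alpha},\mu)\le\beta\,\KL(\pi_{m,\alpha},\pi)+D,\qquad m\in\{n,n+1\}.
$$
\end{dfn}

Every prior is $(1,0)$-light. If $\Theta$ has $M$ elements, every prior is $(0,\log M)$-light. If $\Theta$ is countable and
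\begin{equation}
\label{eq_tail}
D_\beta(\pi):=\log\sum_\theta\pi(\theta)^\beta<\infty,
\end{equation}
then $\pi$ is $(\beta,D_\beta(\pi))$-light. Indeed, for $\mu\propto\pi^\beta$ and any probability mass function $\rho$, we have $\log(\rho/\mu)\le\beta\log(\rho/\pi)+D_\beta(\pi)$ pointwise. Condition \eqref{eq_tail} is the classical light-tail condition of \cite{BC,Zhang}. A continuous example appears in Section \ref{sc_logistic}.

\section{The critical power}
\label{sc_main}

\subsection{Results for powers up to one third}

Put $\kappa=\alpha Be^{2\alpha B}$. Our main result is the following.

\begin{thm}
\label{thm_main}
Let Assumption \ref{asm_B} hold and let $0<\alpha\le1/3$. Suppose that the prior is $(\beta,D)$-light at sample size $n\ge1$, with $5\kappa\beta\le1$. Then, for every $P_0$,
$$
\E R(\hat p_{n,\alpha})\le\mathcal O_n+\frac{8\kappa D}{n}.
$$
\end{thm}

Taking $\rho$ to be a point mass gives a more familiar form.

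\begin{cor}
\label{cor_count}
Let Assumption \ref{asm_B} hold, let $\Theta$ be countable, and let $\alpha\le1/3$ and $5\kappa\beta\le 1$. Then, for every $P_0$,
$$
\E R(\hat p_{n,\alpha})\le\inf_\theta\Big\{R(\theta)+\frac{\log(1/\pi(\theta))}{\alpha n}\Big\}+\frac{8\kappa D_\beta(\pi)}n.
$$
For the uniform prior on $M$ densities, the excess risk is at most $(\alpha^{-1}+8\kappa)(\log M)/n$.
\end{cor}

Theorem \ref{thm_main} follows from an inequality that is valid for all priors. Let
$$
\hat r_m=\E\int\frac1m\sum_{i=1}^m\ell(\theta,Z_i)\,\pi_{m,\alpha}(\dd\theta),
\qquad
I_m=\inf_\mu\E\,\KL(\pi_{m,\alpha},\mu).
$$
These are the expected training loss of a posterior draw, and the mutual information between that draw and the sample.

\begin{thm}
\label{thm_info}
Under Assumption \ref{asm_B}, for every $0<\alpha\le1/3$, every prior, every $P_0$ and every $n\ge1$,
$$
\E R(\hat p_{n,\alpha})\le\alpha\hat r_n+(1-2\alpha)\hat r_{n+1}+\alpha\hat r_{n+2}
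+\kappa\Big(\frac{5I_n}{n}+\frac{3I_{n+1}}{n+1}\Big).
$$
\end{thm}

\begin{rmk}
The risk of a posterior draw can exceed its training loss by an amount of order $\sqrt{I_n/n}$. Theorem \ref{thm_info} says that, for $\alpha\le1/3$, the gain from mixing the densities always compensates for this overfitting, up to a term of order $I_n/n$.
\end{rmk}

\begin{rmk}
\label{rmk_catoni}
For comparison, Catoni's argument \cite{Catoni} gives $\E R(\hat p_{n,\alpha})\le\mathcal O_n$ for every prior when
$$
\alpha\le\alpha_B:=\frac1B\log\frac{B}{1-e^{-B}}.
$$
We recall a proof in the appendix. One has $\alpha_B\to1/2$ as $B\to0$, and $\alpha_B\to0$ as $B\to\infty$. The new content of Theorem \ref{thm_main} is the range $\alpha_B<\alpha\le1/3$.
\end{rmk}

\begin{rmk}
The proofs do not use the fact that $p_\theta$ integrates to one. They therefore apply to $\ell=\eta L$ for any bounded $\eta$-mixable loss $L$. In particular, for $M$ experts, the last iterate of the aggregating algorithm has expected excess risk $O(\log M/n)$ if its weights are computed with learning rate $\eta/3$.
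\end{rmk}

Since the power does not depend on $B$, the same estimator also works in unbounded models with light tails. Examples are finite families of Gaussian or logistic regressions with sub-Gaussian log-likelihood ratios.

\begin{cor}
\label{cor_unbounded}
Let $\pi$ be uniform on $M\ge2$ positive densities, and put $B(z)=\max_{\theta,\theta'}\log(p_\theta(z)/p_{\theta'}(z))$. Suppose that $\E\exp\{(B(Z_1)/b)^q\}\le2$ for some $b>0$ and $q>1$. Then, for $\alpha\le1/3$,
$$
\max_\theta\E\log\frac{p_\theta(Z_{n+1})}{\hat p_{n,\alpha}(Z_{n+1})}\le n^{-1+o(1)}\log M,
$$
where the $o(1)$ term depends only on $\alpha$, $b$ and $q$.
\end{cor}

\subsection{Results for powers above one third}

Consider a countable model and a prior that charges every point. We call the predictive density \emph{inconsistent} if, for some fixed $P_0$,
$$
\limsup_{n\to\infty}\E R(\hat p_{n,\alpha})>\inf_\theta R(\theta).
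$$

\begin{thm}
\label{thm_incons}
In each of the following cases there are a countable binary regression model satisfying Assumption \ref{asm_B} and a prior satisfying \eqref{eq_tail} for which the predictive density is inconsistent.
\begin{itemize}
\item[(a)] $\alpha\in(1/3,1]$, $B$ is a suitable constant depending only on $\alpha$, and $\beta\in(0,1]$ is arbitrary.
\item[(b)] $\alpha,\beta\in(0,1]$ are arbitrary, and $B$ is a suitable constant depending on both.
\end{itemize}
\end{thm}

Part (b) shows that the tail exponent in Theorem \ref{thm_main} has to depend on $B$. Accordingly, call $\alpha\in(0,1]$ \emph{safe} if for every $B$ there is a $\beta>0$ such that Assumption \ref{asm_B} and \eqref{eq_tail} exclude inconsistency. Corollary \ref{cor_count} and part (a) give a complete characterization.

\begin{cor}
A power $\alpha\in(0,1]$ is safe if and only if $\alpha\le1/3$.
\end{cor}

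\begin{rmk}
Gr\"unwald and Langford \cite{GL} proved that misspecified Bayesian classifiers can be inconsistent for the zero-one loss. We borrow their idea of opposing one good predictor to ever larger families of bad ones. Here the failure concerns the logarithmic risk of the predictive density itself. For $\alpha=1$, the Ces\`aro averages of this risk are always consistent \cite{Barron}, so the failure necessarily occurs along a subsequence.
\end{rmk}

The transition is already visible with two densities. Put
$$
\mathcal E_n=\sup_{P_0}\Big\{\E R(\hat p_{n,\alpha})-\min_\theta R(\theta)\Big\}.
$$

\begin{thm}
\label{thm_two}
We have $\limsup_n\sqrt n\,\mathcal E_n>0$ in each of the following cases.
\begin{itemize}
\item[(a)] $\alpha\in(1/2,1]$, the model consists of any two distinct distributions satisfying Assumption \ref{asm_B}, and the prior charges both.
\item[(b)] $\alpha\in(1/3,1/2]$, the model is logistic regression with $x\in[-1,1]^2$, and the prior is uniform on the coefficient vectors $(b,0)$ and $(0,b)$, for a sufficiently large $b=b(\alpha)$.
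\end{itemize}
\end{thm}

\begin{rmk}
For two densities with bounded likelihood ratio, the rate $1/n$ thus always holds when $\alpha\le1/3$ and always fails when $\alpha>1/2$. For each $\alpha\in(1/3,1/2)$ both behaviours occur, by part (b) and Remark \ref{rmk_catoni}.
\end{rmk}

\section{Misspecified sparse logistic regression}
\label{sc_logistic}

Let $z=(x,y)\in[-1,1]^d\times\{-1,1\}$, let $C_1\ge1$, and consider
$$
p_\theta(y|x)=\frac1{1+e^{-yx^\top\theta}},\qquad\|\theta\|_1\le C_1.
$$
Assumption \ref{asm_B} holds with $B=C_1$. Put $L=\log(4endC_1)$ and let $A\ge1$. We use a spike and slab prior. A support $S\subset\{1,\ldots,d\}$ is drawn with probability proportional to $e^{-AL|S|}$. Given $S$, the vector $\theta$ follows the uniform law $\nu_S$ on the $\ell_1$-ball of radius $C_1$ in $\mathbb R^S$.

\begin{thm}
\label{thm_sparse}
Let $\alpha\le1/3$ and $A\ge1\vee5\alpha C_1e^{2\alpha C_1}$. For every law $P_0$ of $(X,Y)$ and all $n,d\ge1$,
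$$
\E\,\KL(P_0,\hat P_{n,\alpha})\le\inf_{\|\theta\|_1\le C_1}\Big\{\KL(P_0,P_\theta)+\frac{2A}{\alpha}\,\frac{\|\theta\|_0\log(4endC_1)+1}{n}\Big\}.
$$
Here $P_\theta$ and $\hat P_{n,\alpha}$ combine the law of $X$ with the conditional densities $p_\theta$ and $\hat p_{n,\alpha}$.
\end{thm}

\begin{rmk}
In contrast with \cite[Theorem 3.4]{Mai}, the same divergence appears on both sides, with constant one. The procedure adapts to the sparsity. Nothing is assumed about the true regression function or the correlations between covariates. Our setting is narrower than that of \cite{Mai} in two respects: the covariates are bounded, and the result concerns the predictive density rather than a posterior draw.
\end{rmk}

\begin{rmk}
The examples of Theorem \ref{thm_incons} are also sparse logistic models. Give each element of $\Theta$ its own covariate, equal to the logit of $p_\theta(1|x)$. In our construction these covariates are uniformly bounded, and the model consists of one-sparse coefficient vectors.
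\end{rmk}

\section{Discussion and Conclusion}
\label{sc_disc}

We have shown that one fixed power, $\alpha=1/3$, protects Bayesian prediction against arbitrary misspecification in bounded models with sufficiently light priors, and that no larger power does. At the threshold, the behaviour changes from a sharp fast-rate inequality to inconsistency.

Our bounds hold in expectation. They describe what a fractional posterior achieves, and do not improve on the constants of the progressive mixture. In particular, $\kappa$ is exponential in $\alpha B$. Some growth with $B$ is necessary by Theorem \ref{thm_incons}(b), but we do not know whether polynomial growth suffices. For the Student prior of \cite{DT,Mai}, Remark \ref{rmk_catoni} covers $\alpha\le\alpha_B$, and we leave larger powers open. Finally, the counterexamples for $1/3<\alpha\le1/2$ use the fact that the log-likelihood ratios lie on a lattice. It would be interesting to find smoothness conditions on $P_0$ under which the threshold becomes $1/2$.

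\appendix
\section{Proofs}
\label{sc_proofs}

We abbreviate $\pi_m=\pi_{m,\alpha}$ and $a=\alpha B$. The measure $\pi_m$ minimizes
$$
\rho\mapsto\int\frac1m\sum_{i\le m}\ell(\theta,Z_i)\,\rho(\dd\theta)+\frac{\KL(\rho,\pi)}{\alpha m}.
$$
Comparing it with a fixed $\rho$ and taking expectations gives
\begin{equation}
\label{eq_var}
\hat r_m+\frac{\E\,\KL(\pi_m,\pi)}{\alpha m}\le\mathcal O_n\qquad\text{for all }m\ge n.
\end{equation}
The lemmas used below are stated and proved in Section \ref{sc_lemmas}.

\subsection{Proofs of Section \ref{sc_main}}

\begin{proof}[\bf Proof of Theorem \ref{thm_info}]
Let $r_m=\E\int R\,\dd\pi_m$. Put
$$
s=\frac{\alpha^2}{2+a},\qquad\eta_m^2=\frac{e^aI_m}{m}.
$$
The elementary inequality $e^{-a}\ge(2-a)/(2+a)$ has two consequences:
\begin{equation}
\label{eq_elem}
\int_0^\alpha(\alpha-t)e^{-tB}\dd t=\frac{a-1+e^{-a}}{B^2}\ge s,
\qquad
(2+a)(e^a-1)\le2ae^a.
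\end{equation}

\emph{Step 1: interpolation.} For $t\in[0,1]$, let $\rho_t(\dd\theta)\propto e^{-t\ell(\theta,Z_{n+1})}\pi_n(\dd\theta)$. Define
$$
g(t)=\E\int\ell(\theta,Z_{n+1})\,\rho_t(\dd\theta),
\qquad
v(t)=\E\,{\rm Var}_{\theta\sim\rho_t}\,\ell(\theta,Z_{n+1}).
$$
Differentiating $t\mapsto-\log\int e^{-t\ell(\theta,Z_{n+1})}\pi_n(\dd\theta)$ twice shows that
$$
\E R(\hat p_{n,\alpha})=\int_0^1g(t)\,\dd t,\qquad g'=-v\le0.
$$
We have $g(0)=r_n$. Since $\rho_\alpha=\pi_{n+1}$, exchangeability gives $g(\alpha)=\hat r_{n+1}$. The density of $\rho_{t'}$ with respect to $\rho_t$ lies between $e^{-|t'-t|B}$ and $e^{|t'-t|B}$. A variance is a minimum of mean squared deviations, so
\begin{equation}
\label{eq_v}
e^{-|t'-t|B}v(t)\le v(t')\le e^{|t'-t|B}v(t).
\end{equation}
By \eqref{eq_elem} and \eqref{eq_v}, for $t_0\in\{0,\alpha\}$,
$$
\int_{t_0}^{t_0+\alpha}g=\alpha g(t_0)-\int_0^\alpha(\alpha-t)v(t_0+t)\,\dd t\le\alpha g(t_0)-s\,v(t_0).
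$$
On $[2\alpha,1]$ we bound $g$ by $g(2\alpha)$. Let $\Delta=g(\alpha)-g(2\alpha)\ge0$. This is the expected decrease of the loss at a training observation when that observation is counted twice. We obtain
\begin{equation}
\label{eq_step1}
\E R(\hat p_{n,\alpha})\le\alpha r_n+(1-\alpha)\hat r_{n+1}-(1-2\alpha)\Delta-s\,v(0)-s\,v(\alpha).
\end{equation}

\emph{Step 2: counting an observation once and twice.} Take the list $W$ and the map $\vartheta$ of Lemma \ref{lem_race} with $m=n+1$. By part (b) of that lemma,
$$
X(W,z):=\ell(\theta_1,z)-\ell(\vartheta(W,z),z)\in[0,B].
$$
Given the observations, $\vartheta(W,Z_{n+1})$ has law $\rho_{2\alpha}$ and $\vartheta(W,Z_{n+2})$ has law $\pi_{n+2}$. Hence
$$
\E X(W,Z_{n+1})=\Delta,\qquad\E X(W,Z_{n+2})=r_{n+1}-\hat r_{n+2}.
$$
The pairs $(W,Z_i)$, $i\le n+1$, have the same law, and $Z_{n+2}$ is independent of $W$. Lemma \ref{lem_hell}(a), applied to $f=\sqrt X$, yields
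$$
r_{n+1}-\hat r_{n+2}\le\big(\sqrt\Delta+\sqrt B\,\eta_{n+1}\big)^2.
$$
By \eqref{eq_v}, $B\Delta=B\int_\alpha^{2\alpha}v\le(e^a-1)v(\alpha)$. Therefore
$$
2\alpha\eta_{n+1}\sqrt{B\Delta}\le s\,v(\alpha)+(2+a)(e^a-1)\eta_{n+1}^2.
$$
With \eqref{eq_elem}, this gives
\begin{equation}
\label{eq_step2}
\alpha(r_{n+1}-\hat r_{n+2})\le\alpha\Delta+s\,v(\alpha)+3ae^a\eta_{n+1}^2.
\end{equation}

\emph{Step 3: changing the sample size.} Now take $W$ from Lemma \ref{lem_race} with $m=n$, and let $W'=(W,Z_{n+1})$. Since $Z_{n+1}$ is independent of $(W,Z_1,\ldots,Z_n)$, the variables $W'$ and $W$ have the same mutual information with $(Z_1,\ldots,Z_n)$. Put
$$
f(W',z)=\ell(\theta_1,z)-\ell(\vartheta(W,Z_{n+1}),z)\in[-B,B].
$$
Given the observations, $\theta_1$ has law $\pi_n$ and $\vartheta(W,Z_{n+1})$ has law $\pi_{n+1}$. Thus
$$
\E f(W',Z_{n+2})=r_n-r_{n+1},\qquad\E f(W',Z_1)=\hat r_n-\hat r_{n+1}.
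$$
The value of $\vartheta$ is one of $\theta_1,\ldots,\theta_K$. The length $K$ has mean $e^a$ and is independent of the draws and the observations. It follows that
$$
\E f(W',Z_{n+2})^2\le\E\sum_{k=2}^K\{\ell(\theta_1,Z_{n+2})-\ell(\theta_k,Z_{n+2})\}^2=2(e^a-1)v(0).
$$
By Lemma \ref{lem_hell}(b) and \eqref{eq_elem},
\begin{align}
\alpha(r_n-r_{n+1})
&\le\alpha(\hat r_n-\hat r_{n+1})+2\alpha\eta_n\sqrt{2(e^a-1)v(0)}+a\eta_n^2\notag\\
&\le\alpha(\hat r_n-\hat r_{n+1})+s\,v(0)+5ae^a\eta_n^2.
\label{eq_step3}
\end{align}

\emph{Step 4: conclusion.} The sum of \eqref{eq_step2} and \eqref{eq_step3} bounds $\alpha r_n$. When this bound is inserted in \eqref{eq_step1}, the variance terms cancel and we get
$$
\E R(\hat p_{n,\alpha})\le\alpha\hat r_n+(1-2\alpha)\hat r_{n+1}+\alpha\hat r_{n+2}-(1-3\alpha)\Delta+ae^a(5\eta_n^2+3\eta_{n+1}^2).
$$
For $\alpha\le1/3$, the term containing $\Delta$ is non-positive.
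\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
Let $k_m=\E\,\KL(\pi_m,\pi)$, which is at most $am$. Insert \eqref{eq_var} in Theorem \ref{thm_info} and use $(1-2\alpha)/\alpha\ge1$. This gives
$$
\E R(\hat p_{n,\alpha})\le\mathcal O_n+\frac{5\kappa I_n-k_n}{n}+\frac{3\kappa I_{n+1}-k_{n+1}}{n+1}.
$$
By Definition \ref{dfn_light}, $I_m\le\beta k_m+D$ for $m\in\{n,n+1\}$. The result follows from $5\kappa\beta\le1$.
\end{proof}

\begin{proof}[\bf Proof of the bound in Remark \ref{rmk_catoni}]
The identities for $g$ and the bounds \eqref{eq_v} hold for every $\alpha\in(0,1]$. Comparing $v(t)$ with $v(\alpha)$, we find
$$
\int_0^1g-g(\alpha)=\int_0^\alpha t\,v(t)\,\dd t-\int_\alpha^1(1-t)v(t)\,\dd t\le\frac{v(\alpha)}{B^2}\big\{e^a(1-e^{-B})-B\big\}.
$$
The right-hand side is non-positive for $\alpha\le\alpha_B$. Finally, $g(\alpha)=\hat r_{n+1}\le\mathcal O_n$ by \eqref{eq_var}.
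\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_unbounded}]
Let $n\ge2$ and $B_n=b(4\log n)^{1/q}$, so that $P_0(B(Z)>B_n)\le2n^{-4}$. Let $\Omega$ be the event that $B(Z_i)\le B_n$ for all $i\le n+1$. Conditionally on $\Omega$, the observations are i.i.d.\ on a set where Assumption \ref{asm_B} holds with $B=B_n$. Since $B_n=o(\log n)$, Corollary \ref{cor_count} bounds the conditional expectation by
$$
\big(\alpha^{-1}+8\alpha B_ne^{2\alpha B_n}\big)\frac{\log M}n=n^{-1+o(1)}\log M.
$$
The log-ratio is always at most $B(Z_{n+1})$. By the Cauchy--Schwarz inequality, the complement of $\Omega$ contributes at most $2n^{-3/2}\{\E B(Z_1)^2\}^{1/2}$.
\end{proof}

For the lower bounds, let $\varphi$ be the standard normal density, and put
$$
T=\frac1\alpha,\qquad\psi(x)=\log(1+e^x),\qquad\Psi(x,h)=\psi(x+h)-\psi(x)-h\psi'(x).
$$

\begin{proof}[\bf Proof of Theorem \ref{thm_incons}]
Fix an integer $\lambda\ge1$ and numbers $c\in(0,1)$ and $b\ge1$. Let $N$ be Poisson with mean $\lambda$, and let $V=\alpha b(N-\lambda+c)$. Define
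$$
F=b-\frac{\E\psi(V)-1/\beta}{\alpha\lambda},
\qquad
G=b-\E\Psi(V,b)-\frac{bc}{\lambda}\E\psi'(V),
\qquad
H=b-\frac{bc}{\lambda}.
$$
Note that $F>0$, because $\psi(V)\le\alpha bN+\log2$. We first prove that the condition
\begin{equation}
\label{eq_FGH}
F<\min(G,H)
\end{equation}
yields an inconsistent example with $B=2b$. We then choose the parameters.

\emph{The model.} Pick $c_0$ with $F<c_0<\min(G,H)$. Let $X$ be uniform on $[0,1)$ and let $Y=1$. The parameter set consists of a point $\theta_0$ and disjoint cubes $\{0,1\}^m$, for $m$ in a rapidly increasing sequence $m_1<m_2<\cdots$. Set $\ell(\theta_0,x)=c_0$. For $\theta\in\{0,1\}^m$ and $x\in[(j-1)/m,j/m)$, set
$$
\ell(\theta,x)=b(1-\theta_j)+H\,\frac{\|\theta\|_1}{m}\in[0,2b].
$$
Put $p_\theta(1|x)=e^{-\ell(\theta,x)}/2$. Assumption \ref{asm_B} holds with $B=2b$, $\bar p(1|x)=1/2$ and $\bar p(-1|x)=1$. The risk of a point of a cube is a convex combination of $b$ and $H$, so it is at least $H$. Thus $\inf R=R(\theta_0)=c_0$.

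Give prior weight $1$ to $\theta_0$ and weight $e^{-m/\beta}$ to each point of $\{0,1\}^m$, and normalize. Condition \eqref{eq_tail} holds because $\sum_m(2/e)^m<\infty$.

\emph{The posterior.} Take $m=m_k$ and $n=\lambda m$. Let $N_j$ be the number of observations in the $j$th interval, and let $V_j=\alpha b(N_j-\lambda+c)$. As $m\to\infty$, the empirical law of $N_1,\ldots,N_m$ converges in probability to the law of $N$, and its mean is exactly $\lambda$. Hence empirical averages of Lipschitz functions converge as well. On the $k$th cube,
$$
\sum_{i\le n}\ell(\theta,X_i)=\sum_{j\le m}\{bN_j(1-\theta_j)+b(\lambda-c)\theta_j\}.
$$
The unnormalized posterior weight of this cube is therefore
$$
\exp\Big\{-\frac m\beta-\alpha bn+\sum_{j\le m}\psi(V_j)\Big\}=\exp\{-\alpha n(F+o_P(1))\}.
$$
The weight of $\theta_0$ is $e^{-\alpha nc_0}$. The earlier cubes contain finitely many points, each of risk at least $H>c_0$. By the law of large numbers, we can choose $m_k$ so that their total weight is at most $e^{-\alpha nc_0}$ with probability at least $1-1/k$. The later cubes have total weight at most $\sum_{m'\ge m_{k+1}}(2/e)^{m'}$, which is below $e^{-\alpha nc_0}$ if $m_{k+1}$ is large enough. Since $F<c_0$, the posterior mass of the $k$th cube tends to one in probability.

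Conditionally on that cube, the coordinates $\theta_j$ are independent under the posterior, with means $\psi'(V_j)$. Thus $\|\theta\|_1/m$ concentrates at $\E\psi'(V)$. The loss is bounded, so uniformly in $j$ and in $x$ in the $j$th interval,
$$
-\log\{2\hat p_{n,\alpha}(1|x)\}=b-\psi(V_j+b)+\psi(V_j)+H\,\E\psi'(V)+o_P(1).
$$
Averaging over $j$ shows that $R(\hat p_{n,\alpha})\to G$ in probability along $n=\lambda m_k$. By boundedness, the convergence also holds in expectation. As $G>c_0$, the predictive density is inconsistent.

\emph{Case (a).} Here $1\le T<3$. Take $c=(3-T)/3$, and put $\Sigma=\sum_{k\in\mathbb Z}\Psi(\alpha b(k+c),b)$. By Lemma \ref{lem_psi},
$$
\lim_{b\to\infty}\frac{\Sigma}{\alpha b}=\sum_{k\ge1}(T+c-k)_+=\max(T+c-1,\,2T+2c-3)<T.
$$
We can therefore fix $b=b(\alpha)$ with $\Sigma<b$. Now let $\lambda\to\infty$. We have $\E\psi(V)=\alpha b\,\E(N-\lambda)_++O(1)\sim\alpha b\,\varphi(0)\sqrt\lambda$. By Stirling's formula, $\sqrt\lambda\,\mathbb P(N=\lambda+k)$ is uniformly bounded and tends to $\varphi(0)$ for each $k$. Dominated convergence gives
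$$
\sqrt\lambda\,(b-F)\to b\,\varphi(0),\qquad
\sqrt\lambda\,(b-G)\to\Sigma\,\varphi(0),\qquad
\sqrt\lambda\,(b-H)\to0.
$$
So \eqref{eq_FGH} holds for large $\lambda$, whatever the value of $\beta$.

\emph{Case (b).} Take $\lambda=1$ and $c=1/2$, so that $H=b/2$. As $b\to\infty$,
$$
\frac Fb\to1-\E\Big(N-\frac12\Big)_+=\frac{1-e^{-1}}2,
\qquad
\frac Gb\to1-\frac{1-\alpha/2}{e}-\frac{1-e^{-1}}2=\frac{1-e^{-1}}2+\frac{\alpha}{2e}.
$$
So \eqref{eq_FGH} holds for large $b$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_two}]
Let $h=\log(p_2/p_1)$. In case (a), $h$ takes values of both signs. Hence there are points $z_+,z_-$ and numbers $b>0$ and $q\in(0,1)$ with
$$
h(z_+)=b(1-q),\qquad h(z_-)=-bq.
$$
In case (b), $h$ takes every value in $[-b,b]$, so we may choose $q$ freely.

Put $\sigma^2=q(1-q)$ and $\omega=\alpha b$. Fix $u>0$, and let $P_0$ give mass $q-u\sigma/\sqrt n$ to $z_+$ and the remaining mass to $z_-$. Let $N$ count the observations equal to $z_+$. The posterior log-odds of $p_2$ are $V=x_n+\omega N$, where $x_n=x_0-\omega nq$ and $x_0$ denotes the prior log-odds. Since $\hat p_{n,\alpha}/p_1=(1+e^{V+h})/(1+e^V)$,
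$$
\E R(\hat p_{n,\alpha})-R(p_1)=\frac{bu\sigma}{\sqrt n}\,\E\psi'(V)-\E\Psi(V,h(Z_{n+1})).
$$
Let $\xi$ equal $1-q$ with probability $q$ and $-q$ otherwise, and define
$$
\Sigma(x,t)=\sum_{k\in\mathbb Z}\E\Psi(x+k\omega,\,t\omega\xi).
$$
The central limit theorem gives $\E\psi'(V)\to\int_u^\infty\varphi$. By the local limit theorem for the binomial law, $\sigma\sqrt n\,\mathbb P(N=k)$ is uniformly bounded and tends to $\varphi(u)$ uniformly over bounded $k-nq$. With the exponential decay in Lemma \ref{lem_psi}, we obtain
$$
\sqrt n\,\{\E R(\hat p_{n,\alpha})-R(p_1)\}
=\frac{\varphi(u)}{\sigma}\Big\{T\omega\sigma^2\,\frac{u\int_u^\infty\varphi}{\varphi(u)}-\Sigma(x_n,T)\Big\}+o(1).
$$
The fraction inside the braces tends to one as $u\to\infty$. It thus suffices to prove that
\begin{equation}
\label{eq_phase}
\liminf_{n\to\infty}\Sigma(x_n,T)<T\omega\sigma^2.
\end{equation}

\emph{Case (a).} Here $1\le T<2$. The function $\sum_k\psi''(\cdot+k\omega)$ has period $\omega$ and mean $1/\omega$. It is therefore the second derivative of a function $U(x)=x^2/(2\omega)+\chi(x)$, where $\chi$ is bounded and has period $\omega$. Taylor's formula and $\E\xi=0$ give $\Sigma(x,t)=\E U(x+t\omega\xi)-U(x)$. For an integer $t$, we have $t\xi\equiv-tq$ modulo one, so
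$$
\Sigma(x_n,t)=\tfrac12t^2\omega\sigma^2+\chi(x_{n+t})-\chi(x_n).
$$
The Ces\`aro averages of this sequence converge to $t^2\omega\sigma^2/2$. The function $\Sigma(x,t)$ is convex in $t$. Interpolating between $t=1$ and $t=2$ gives
$$
\liminf_n\Sigma(x_n,T)\le\Big\{\frac{2-T}2+2(T-1)\Big\}\omega\sigma^2<T\omega\sigma^2.
$$

\emph{Case (b).} Here $2\le T<3$ and $x_0=0$. Take $q=1/m$ with an integer $m>3$, and restrict to $n\equiv-3$ modulo $m$. Then $x_n\equiv3q\omega$ modulo $\omega$. Apply Lemma \ref{lem_psi} with $x=3q$ and $y=T\xi$. The value $\xi=-q$ contributes nothing to the limit, and
$$
\lim_{b\to\infty}\frac{\Sigma(3q\omega,T)}{\omega}=q\sum_{k\ge1}\{3q+T(1-q)-k\}_+=q\{2T-3+2(3-T)q\}.
$$
Because $2T-3<T$, this is smaller than $Tq(1-q)$ when $m$ is large. For such an $m$, \eqref{eq_phase} holds for all large $b$.
\end{proof}

\subsection{Lemmas}
\label{sc_lemmas}

We write $I(\cdot\,;\cdot)$ for mutual information and $Z_1^m=(Z_1,\ldots,Z_m)$. The first lemma rests on the Poisson representation of \cite{LE}.

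\begin{lemma}
\label{lem_race}
Given the observations, let $\theta_1,\theta_2,\ldots$ be i.i.d.\ with law $\pi_m$. Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent Poisson process of unit rate. Put
$$
K=\max\{k:\tau_k\le e^a\tau_1\},\qquad W=\big((\tau_k)_{k\ge1},\theta_1,\ldots,\theta_K\big).
$$
Let $\vartheta(W,z)=\theta_J$, where $J$ is the first minimizer of $\tau_ke^{\alpha\ell(\theta_k,z)}$ over $k\le K$. Then:
\begin{itemize}
\item[(a)] for each $z$, the law of $\vartheta(W,z)$ given the observations is proportional to $e^{-\alpha\ell(\theta,z)}\pi_m(\dd\theta)$;
\item[(b)] $\ell(\vartheta(W,z),z)\le\ell(\theta_1,z)$;
\item[(c)] $\E K=e^a$ and $I(W;Z_1^m)\le e^aI_m$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k>K$ we have $\tau_ke^{\alpha\ell(\theta_k,z)}>e^a\tau_1\ge\tau_1e^{\alpha\ell(\theta_1,z)}$. So $J$ is a minimizer over all $k$. By the mapping theorem, the points $(\tau_ke^{\alpha\ell(\theta_k,z)},\theta_k)$ form a Poisson process with intensity $\dd t\,e^{-\alpha\ell(\theta,z)}\pi_m(\dd\theta)$. The mark of its first point has the law stated in (a).

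Part (b) follows from $\tau_Je^{\alpha\ell(\theta_J,z)}\le\tau_1e^{\alpha\ell(\theta_1,z)}$ and $\tau_J\ge\tau_1$.

Given $\tau_1$, the variable $K-1$ is Poisson with mean $(e^a-1)\tau_1$, so $\E K=e^a$. Let $Q_\mu$ be the law of $W$ when the $\theta_k$ are drawn from a fixed measure $\mu$. Since $K$ depends only on the arrival times, the chain rule gives
$$
I(W;Z_1^m)\le\E\,\KL(Q_{\pi_m},Q_\mu)=e^a\,\E\,\KL(\pi_m,\mu).
$$
Minimizing over $\mu$ proves (c).
\end{proof}

\begin{lemma}
\label{lem_hell}
Suppose that the pairs $(W,Z_i)$, $i\le m$, have the same law, and that $I(W;Z_1^m)\le m\eta^2$. Let $Z'\sim P_0$ be independent of $W$. If $|f|\le b$, then
\begin{itemize}
\item[(a)] $\{\E f(W,Z')^2\}^{1/2}\le\{\E f(W,Z_1)^2\}^{1/2}+b\eta$;
\item[(b)] $|\E f(W,Z')-\E f(W,Z_1)|\le2\eta\{\E f(W,Z')^2\}^{1/2}+b\eta^2$.
\end{itemize}
\end{lemma}

\begin{proof}
The $Z_i$ are independent, so the chain rule gives $\sum_iI(W;Z_i)\le I(W;Z_1^m)$. Hence $I(W;Z_1)\le\eta^2$. Let $p$ and $q$ be densities of $(W,Z_1)$ and $(W,Z')$ with respect to a common measure, and put $\delta=\sqrt p-\sqrt q$. The squared Hellinger distance is at most the Kullback--Leibler divergence, so $\|\delta\|_2\le\eta$.

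Part (a) is the triangle inequality $\|f\sqrt q\|_2\le\|f\sqrt p\|_2+\|f\delta\|_2$. For (b), write $p-q=2\delta\sqrt q+\delta^2$ and apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lem_psi}
We have $0\le\Psi(x,h)\le h^2e^{|h|-|x|}$. Moreover, if $0<x<1$ and $y>-x$, then
$$
\lim_{\omega\to\infty}\frac1\omega\sum_{k\in\mathbb Z}\Psi\big(\omega(x+k),\omega y\big)=\sum_{k\ge1}(x+y-k)_+.
$$
\end{lemma}

\begin{proof}
The bound follows from Taylor's formula and $0\le\psi''(x)\le e^{-|x|}$. It shows that the terms with $|x+k|>|y|+1$ contribute $O(\omega e^{-\omega})$ in total. Each of the finitely many other terms converges to
$$
(x+k+y)_+-(x+k)_+-y\,\mathbf 1\{x+k>0\}.
$$
This limit is zero for $k\ge0$, and equals $(x+y+k)_+$ for $k\le-1$.
\end{proof}

\subsection{Proof of Section \ref{sc_logistic}}

\begin{proof}[\bf Proof of Theorem \ref{thm_sparse}]
The loss is $1$-Lipschitz in $\theta$ for the $\ell_1$-norm. Let $\mathcal B_S$ be the support of $\nu_S$, and put $\epsilon=1/(4nC_1)$. For $\theta\in\mathcal B_S$, the set
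$$
\mathcal B_S(\theta)=(1-\epsilon)\theta+\epsilon\mathcal B_S\subset\mathcal B_S
$$
has $\nu_S$-mass $\epsilon^{|S|}$, and its points are within $\ell_1$-distance $1/(2n)$ of $\theta$.

\emph{The prior is light.} Let $m\in\{n,n+1\}$ and $S\ne\emptyset$. Restricting the normalizing integral to $\mathcal B_S(\theta)$ shows that the density of $\pi_m(\cdot|S)$ with respect to $\nu_S$ is at most $e\,\epsilon^{-|S|}$ at $\theta$. Hence
$$
\KL(\pi_m(\cdot|S),\nu_S)\le|S|\log(4enC_1),
$$
and this also holds for $S=\emptyset$.

Let $\mu$ have the same slabs as $\pi$, with $\mu(S)\propto d^{-|S|}$. The normalizing constants of $\pi(S)$ and $\mu(S)$ both lie in $[1,e]$. Denote by $\bar s$ the posterior mean of $|S|$ and by $\mathcal H\ge0$ the posterior entropy of $S$. The chain rule gives
$$
\KL(\pi_m,\mu)\le L\bar s-\mathcal H+1,\qquad\KL(\pi_m,\pi)\ge AL\bar s-\mathcal H.
$$
As $A\ge1$, the prior is $(1/A,1)$-light. As $A\ge5\kappa$, Theorem \ref{thm_main} applies, and its remainder is at most $8A/(5n)$.

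\emph{The oracle term.} Given $\theta$ with support $S$, let $\rho$ be uniform on $\mathcal B_S(\theta)$. Then
$$
\int R\,\dd\rho\le R(\theta)+\frac1{2n},\qquad\KL(\rho,\pi)\le(A+1)L|S|+1.
$$
Using $\alpha\le1/3$ and $A\ge1$, we conclude that
$$
\E R(\hat p_{n,\alpha})-R(\theta)\le\frac{(A+1)L|S|+1}{\alpha n}+\frac1{2n}+\frac{8A}{5n}\le\frac{2A(L|S|+1)}{\alpha n}.
$$
The left-hand side equals $\E\,\KL(P_0,\hat P_{n,\alpha})-\KL(P_0,P_\theta)$.
\end{proof}

\end{document}
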